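# A ONE-STEP PROOF OF THE COMPLEXITY BOUND FOR THE UNIVERSAL GRADIENT METHOD WITH RELATIVE ACCURACY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note concerns the universal accelerated gradient method for the problem

$$f(x)\to\min_{x\in Q},\tag{1}$$

where $Q\subset\mathbb R^n$ is closed and convex, and $f:\mathbb R^n\to\mathbb R$ is convex and positively homogeneous of degree 1. The optimal value $f^*$ is positive, and a point $\widehat x\in Q$ has *relative accuracy* $\gamma>0$ when $f(\widehat x)\le(1+\gamma)f^*$. This setting is due to Yu. E. Nesterov [2].

F. S. Stonyakin, S. S. Ablaev and I. V. Baran [1, Theorem 2.2] gave a stopping rule under which the adaptive method of similar triangles reaches relative accuracy $\gamma$. If the gradient is Hölder continuous with exponent $\nu$, the rule is met in $O(\gamma^{-2/(1+3\nu)})$ steps. We take this as the main theorem of [1] and prove it from first principles, with the same constant.

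The difficult part is a lower bound for the sum $A_N=\alpha_1+\dots+\alpha_N$ of the step weights, which [1] quotes from [3, §4.3] and [4]. The proofs known to us follow Nesterov [4]; see S. Guminov et al. [5, Theorem 2.4] and B. Grimmer [6, §4]. They have three stages.

1. The Hölder condition is converted into a quadratic upper bound with error $\delta$ and constant $L(\delta)$.
2. The line search is shown to maintain $L_k\le 2L(\delta_k)$ at every step. This takes an induction in which the tolerance $\delta_k$ changes with both $k$ and $L_k$.
3. The resulting nonlinear recurrence $A_k-A_{k-1}\ge cA_k^{2\nu/(1+3\nu)}$ is solved by estimating the increments of $A_k^{(1+\nu)/(1+3\nu)}$.

We remove the second and third stages. It is enough to look at **one step, the first at which $L_k$ takes its largest value**. The familiar estimate from the smooth case controls the last trial rejected at that step (Proposition 2.3), by an argument that involves neither $f$, nor $\nu$, nor the tolerances. The Hölder condition applied to this one trial then gives the theorem.

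The other ingredients are known, and we prove them for completeness. Theorem 2.1 is the standard potential estimate (P. Tseng [8]; see also [3, 7]). Proposition 2.2 is a form of the first stage above, which goes back to [9, 4].

The iteration count printed in [1] omits two conditions under which the quoted bound on $A_N$ is stated in [3]: the tolerances must not be too small, and the initial guess $L_0$ must not be too large. We make both explicit. Example 1 shows that the count is false without them.

Section 2 contains the proof. Section 3 records a short common derivation of the two sharp-minimum theorems of [1], for which we claim no new idea. Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm. As in [1], we assume that $f(x)\ge\gamma_0\|x\|$ on $Q$ for some $\gamma_0>0$. The starting point $x_0$ is the point of least norm in $Q$, and $x_*$ is the solution nearest to $x_0$. Since $\|x_0\|\le\|x_*\|$, we have Nesterov's estimate

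$$\|x_0-x_*\|\le 2\|x_*\|\le \frac{2f^*}{\gamma_0}.\tag{2}$$

## 2. The universal method for homogeneous convex problems with relative accuracy

Let $\nu\in[0,1]$ and $H>0$ be such that

$$\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu\qquad\forall\,x,y\in Q.\tag{3}$$

For $\nu=0$, the symbol $\nabla f$ denotes any subgradient. The constant $H$ is called $L_\nu$ in [1].

**Algorithm 1 (adaptive method of similar triangles [3, 1]).** Choose $L_0>0$ and put $u_0=x_0$, $A_0=0$. At step $k\ge1$, a *trial* with parameter $L$ computes $\alpha>0$ and $A$ from

$$A=A_{k-1}+\alpha=L\alpha^2,\tag{4}$$

and then

$$y=\frac{\alpha u_{k-1}+A_{k-1}x_{k-1}}{A},\qquad \ell(z)=f(y)+\langle\nabla f(y),z-y\rangle,$$

$$u=\operatorname*{arg\,min}_{z\in Q}\Big\{\alpha\ell(z)+\tfrac12\|z-u_{k-1}\|^2\Big\},\qquad x=\frac{\alpha u+A_{k-1}x_{k-1}}{A}.$$

The trial has a tolerance $\delta>0$, which may depend on $\alpha$ and $A$. It is *accepted* if

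$$f(x)\le \ell(x)+\frac L2\|x-y\|^2+\delta,\tag{5}$$

and *rejected* otherwise. The step starts with $L=L_{k-1}/2$ and doubles $L$ after each rejection. The quantities of the accepted trial receive the index $k$.

All the points $x,y,u$ lie in $Q$. The accepted trials give the following estimate.

**Theorem 2.1.** *After $N$ steps,*

$$A_N\big(f(x_N)-f^*\big)\le\tfrac12\|x_0-x_*\|^2+\sum_{k=1}^N A_k\delta_k .$$

*Proof.* Multiply (5) by $A_k$. Since $\ell_k$ is affine, $x_k-y_k=\frac{\alpha_k}{A_k}(u_k-u_{k-1})$ and $L_k\alpha_k^2=A_k$, we get

$$\begin{aligned}
A_kf(x_k)-A_k\delta_k&\le A_{k-1}\ell_k(x_{k-1})+\Big[\alpha_k\ell_k(u_k)+\tfrac12\|u_k-u_{k-1}\|^2\Big]\\
&\le A_{k-1}f(x_{k-1})+\alpha_kf^*+\tfrac12\|x_*-u_{k-1}\|^2-\tfrac12\|x_*-u_k\|^2 .
\end{aligned}$$

For the second line, note that the bracket is the minimum over $Q$ of a 1-strongly convex function. It is therefore at most the value of that function at $x_*$ minus $\frac12\|x_*-u_k\|^2$. We also used $\ell_k\le f$. Now sum over $k$. ∎

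A rejected trial gives a lower bound for the Hölder constant.

**Proposition 2.2.** *Let $\eta>0$. If a trial with $\delta\ge\eta\alpha/(4A)$ is rejected, then*

$$L^{2\nu}\Big(\frac{\eta}{2\alpha}\Big)^{1-\nu}\le H^2.\tag{6}$$

*Proof.* Put $r=\|x-y\|$. Integrating (3) along $[y,x]$ gives $(1+\nu)(f(x)-\ell(x))\le Hr^{1+\nu}$. By the weighted inequality of arithmetic and geometric means and the failure of (5),

$$(Lr^2)^{\frac{1+\nu}2}(2\delta)^{\frac{1-\nu}2}\le(1+\nu)\Big(\frac{Lr^2}2+\delta\Big)<Hr^{1+\nu}.$$

In particular $r>0$. Cancel $r^{1+\nu}$, square, and use $2\delta\ge\eta\alpha/(2A)=\eta/(2L\alpha)$. ∎

It remains to find a single trial with large $L$ and small $\alpha$.

**Proposition 2.3.** *Let $j$ be the first index at which $\max\{L_1,\dots,L_N\}$ is attained. Put $L=L_j/2$, and define $\alpha>0$ by $A_{j-1}+\alpha=L\alpha^2$. Then*

$$L\ge\frac{N^2}{8A_N},\qquad \alpha\le\frac{2A_N}{N}.\tag{7}$$

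*Proof.* We first recall the estimate from the smooth case (cf. [3, Lemma 3] and [7]). For any positive parameters $L_1,L_2,\dots$, the rule (4) gives $\sqrt{A_1}=1/\sqrt{L_1}$ and

$$\sqrt{A_i}-\sqrt{A_{i-1}}\ge\frac{\alpha_i}{2\sqrt{A_i}}=\frac1{2\sqrt{L_i}}.$$

Hence

$$\sqrt{A_k\max_{1\le i\le k}L_i}\ \ge\ \frac{k+1}2 .\tag{8}$$

Taking $k=N$ proves the first inequality in (7).

For the second, we show that the weights average at least $\alpha/2$. All ratios of the $L_i$ are integer powers of 2, so $L_1,\dots,L_{j-1}\le L$. Applied to the parameters $L_1,\dots,L_{j-1},L$, inequality (8) reads $L\alpha\ge(j+1)/2$. Therefore

$$A_{j-1}=\alpha(L\alpha-1)\ge(j-1)\frac\alpha2 .$$

For $j\le k\le N$ we have

$$\alpha_k=\sqrt{A_k/L_k}\ge\sqrt{A_j/L_j}=\alpha_j\ge\frac\alpha2.$$

The last inequality holds because $L\alpha=\frac12+\sqrt{\frac14+LA_{j-1}}$ does not decrease when $L$ is doubled. Adding these estimates gives $A_N\ge N\alpha/2$. ∎

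The stopping rule of [1] is

$$A_N\ge R/\varepsilon.\tag{9}$$

**Theorem 2.4.** *Suppose that $R>0$ satisfies $\|x_0-x_*\|/\sqrt2\le R\le\|x_0-x_*\|$, and put $\varepsilon=\gamma\gamma_0/3$.*

*(a) If $\delta_k\le R\varepsilon\alpha_k/(4A_k)$ for all $k$, then (9) implies $f(x_N)\le(1+\gamma)f^*$.*

*(b) Suppose that for some $\eta>0$ every trial has $\delta\ge\eta\alpha/(4A)$, and that*

$$(L_0/4)^{1+\nu}(\eta/2)^{1-\nu}\le H^2.\tag{10}$$

*Then every step ends after finitely many trials, and (9) holds as soon as*

$$N\ge\left(\frac{2^{2+4\nu}H^2R^{1+\nu}}{\varepsilon^{1+\nu}\,\eta^{1-\nu}}\right)^{\frac1{1+3\nu}}.\tag{11}$$

*Proof.* (a) By Theorem 2.1, (9) and (2),

$$f(x_N)-f^*\le\frac{R^2}{A_N}+\frac{R\varepsilon}4\le\frac54R\varepsilon\le\frac54\cdot\frac{2f^*}{\gamma_0}\cdot\frac{\gamma\gamma_0}3\le\gamma f^*.$$

(b) If $L\to\infty$ within a step, then $\alpha\to0$ and the left side of (6) tends to infinity. So only finitely many trials of that step are rejected.

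Take $j$, $L$ and $\alpha$ from Proposition 2.3. If step $j$ contains a rejection, its last rejected trial has exactly these $L$ and $\alpha$, and (6) holds. Otherwise $L_j=L_{j-1}/2$, which forces $j=1$. Then $L=1/\alpha=L_0/4$, and (6) is the assumption (10). In both cases, substituting (7) into (6) gives

$$H^2\ge\Big(\frac{N^2}{8A_N}\Big)^{2\nu}\Big(\frac{\eta N}{4A_N}\Big)^{1-\nu}=\frac{\eta^{1-\nu}N^{1+3\nu}}{2^{2+4\nu}A_N^{1+\nu}}.$$

Under (11), this yields $A_N\ge R/\varepsilon$. ∎

Part (a) is the accuracy statement of [1, Theorem 2.2]. With $\eta=\varepsilon$, the value for which [3, §4.3] states its bound on $A_N$, condition (11) is exactly the count printed in [1]:

$$N\ge\left(R\,\varepsilon^{-\frac2{1+\nu}}\,2^{\frac{2+4\nu}{1+\nu}}H^{\frac2{1+\nu}}\right)^{\frac{1+\nu}{1+3\nu}}.\tag{12}$$

This choice of $\eta$ is compatible with (a) when $R\ge1$. For every $R>0$ one may instead take $\delta=R\varepsilon\alpha/(4A)$ and $\eta=R\varepsilon$. Then (11) becomes

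$$N\ge\left(2^{2+4\nu}H^2R^{2\nu}\varepsilon^{-2}\right)^{\frac1{1+3\nu}},\tag{13}$$

which is at least as good as (12) when $R\ge1$ or $\nu=1$. For $\nu=1$ the proof does not use the lower bound on $\delta$ at all.

**Remark 2.5.** Condition (10) follows from the customary assumption $L_0\le L(\delta)$ at $\delta=\eta/4$, where $L(\delta)=H\big[\frac{H}{2\delta}\frac{1-\nu}{1+\nu}\big]^{\frac{1-\nu}{1+\nu}}$. We used (10) only in the case $L=L_0/4$, where (7) gives $A_N\ge N^2/(2L_0)$. So for an arbitrary $L_0>0$, the rule (9) holds once $N$ satisfies both (11) and $N\ge\sqrt{2L_0R/\varepsilon}$.

The next example shows that the count (12) cannot be asserted without such qualifications.

**Example 1.** On $\mathbb R^3$ take

$$f(x)=|x^{(1)}|+2|x^{(2)}|+|x^{(3)}-x^{(1)}|,\qquad Q=\{x:\ x^{(1)}=t\},\quad t>0.$$

Then $x_0=(t,0,0)$ and $x_*=(t,0,t)$. We may take $R=t$, $\nu=0$, $H=6$, $\gamma_0=1/2$ and $\gamma=1$, so that $\varepsilon=1/6$. Use the subgradient $(2,2,-1)$ at $x_0$.

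A trial of the first step has $A=\alpha=1/L$, $y=x_0$ and $x=(t,-2\alpha,\alpha)$. Hence $f(x)-\ell(x)\ge8\alpha$ and $\frac L2\|x-y\|^2=\frac52\alpha$, so acceptance requires $\delta\ge\frac{11}2\alpha$.

- *The tolerance must be bounded below.* The choice $\delta=\min\{\alpha,R\varepsilon/4\}$ obeys the upper bound in (a), but the first step never ends.
- *The count (12) fails for small $R$.* For $t\le1/5184$ it predicts that (9) holds at $N=1$. But for every $L_0$ and every $\delta\le R\varepsilon/4$, an accepted trial has $A_1\le t/132<6t=R/\varepsilon$. The count (13) has the correct power of $R$.
- *No count is uniform in $L_0$.* For any problem, $\sqrt{A_k}-\sqrt{A_{k-1}}\le L_k^{-1/2}\le(2^k/L_0)^{1/2}$. Thus for fixed $N$ we have $A_N\to0$ as $L_0\to\infty$.

**Remark 2.6.** Looking at one extremal step also shortens the analysis for sums of functions with different Hölder exponents. There Grimmer [6] arrives at the recurrence

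$$\sum_i c_i\,\alpha_k^{1+q_i}A_k^{-q_i}\ge1,\qquad c_i>0,\quad q_i\in[0,1],$$

and treats it by a dyadic decomposition of the values of $A_k$. Since $\sum_{k\le N}\alpha_k/\sqrt{A_k}\le2\sqrt{A_N}$, some $j\le N$ has $\alpha_j/\sqrt{A_j}\le2\sqrt{A_N}/N$. The recurrence at this one index, together with $A_j\le A_N$, gives

$$A_N\sum_i c_i\,(2/N)^{1+q_i}\ge1.$$

This is [6, Lemma 4.3] with the constant 2 in place of 5.

## 3. Subgradient methods for problems with a sharp minimum

The two linear-rate theorems of [1] are independent of Section 2. Both follow from one inequality of B. T. Polyak [10].

In this section $f$ need not be convex or homogeneous. Let $X_*$ be its set of minimizers on $Q$, let $d(x)=\operatorname{dist}(x,X_*)$, and assume that $f(x)-f^*\ge\sigma d(x)$ on $Q$ for some $\sigma>0$. Write $\operatorname{Pr}_Q$ for the Euclidean projection onto $Q$.

**Theorem 3.1.** *Let $x_k\in Q$. Suppose that a unit vector $e_k$ and a number $M_k>0$ satisfy*

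$$s_k:=\frac{f(x_k)-f^*}{M_k}\le\langle e_k,x_k-z\rangle\qquad\forall\,z\in X_*.\tag{14}$$

*Then $x_{k+1}=\operatorname{Pr}_Q(x_k-s_ke_k)$ satisfies $d(x_{k+1})^2\le(1-\sigma^2/M_k^2)\,d(x_k)^2$.*

*Proof.* For $z\in X_*$, we have $\|x_{k+1}-z\|^2\le\|x_k-s_ke_k-z\|^2\le\|x_k-z\|^2-s_k^2$ by (14). Take the infimum over $z$ and use $s_k\ge\sigma d(x_k)/M_k$. ∎

Take $e_k=\nabla f(x_k)/\|\nabla f(x_k)\|$. For $M_k=\|\nabla f(x_k)\|/\beta$, condition (14) is weak $\beta$-quasi-convexity with respect to the minimizers, and iterating the estimate gives [1, Theorem 3.1]. For constant $M_k=M$, condition (14) is the hypothesis of [1, Theorem 4.3], and iterating gives its conclusion.

## 4. Conclusion

The complexity bound for the universal method does not require following the line search from step to step or solving a recurrence that depends on $\nu$. The doubling rule alone produces one pair $(L,\alpha)$ with $L\ge N^2/(8A_N)$ and $\alpha\le2A_N/N$. The same pair serves for every Hölder exponent, and substituting it into (6) gives the iteration count of [1] with its constant.
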